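# The Fixed Point Path of a Hierarchical Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ and $T$ be nonexpansive mappings without a common fixed point in a separable Hilbert space. The arcs traced continuously by fixed points of $tS+(1-t)T$, for $t$ in a compact subinterval of $(0,1)$, are characterized by means of separating hyperplanes. Such an arc is the Pareto set of two convex functions if it lies in a plane or has finite length. In dimension three the conclusion fails for an arc that is Hölder continuous of every order below one. For a generic pair of nonexpansive self-mappings of a convex body in $\mathbb R^d$, $d\ge3$, it fails on every piece of the path.

## 1. Introduction

Throughout, $H$ is a real separable Hilbert space, $C\subset H$ is nonempty, closed and convex, and $S,T:C\to C$ are nonexpansive. The hierarchical problem asks for $\tilde x\in\operatorname{Fix}(T)$ with

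$$\langle S\tilde x-\tilde x,x-\tilde x\rangle\le0,\quad\forall x\in\operatorname{Fix}(T).\tag{1.1}$$

Its standard regularization is the equation

$$x_t=P_tx_t,\qquad P_t=tS+(1-t)T.\tag{1.2}$$

Moudafi and Maingé [1] approach (1.1) by letting $t\to0$. Each step of the algorithm of Yao, Cho and Yang [2] applies a mapping $P_t$, with a $W$-mapping as $S$, up to a viscosity term of lower order. These works concern the limit. Our subject is the path $t\mapsto x_t$ itself.

We first review what is known about it. For constant $S\equiv u$ it is Browder's path [3], along which $\|x_t-u\|$ is monotone. If $T=I-\nabla f$ and $S=I-\nabla g$ on $H$, with $f$ and $g$ convex, then (1.2) reads

$$x_t\in\operatorname{argmin}\,[(1-t)f+tg].\tag{1.3}$$

The path is then a Pareto curve, along which $f$ increases and $g$ decreases. Such curves have been computed for quadratic functions [4] and used in continuation methods [5]. They can have infinite length even in the plane [6].

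For general $S$ and $T$, Bauschke and Moursi [7] determined the closure of the range of $I-P_t$, but we know of no description of the path. For cycles of three or more projections, Baillon, Combettes and Cominetti [8] showed that no single functional gives a variational description valid for all data.

This suggests two questions. *Which curves arise from (1.2)? Does each of them also arise from (1.3), if $f$ and $g$ may depend on the curve and the parameter may be changed?*

We answer both for continuous paths over compact subintervals of $(0,1)$. We assume that $S$ and $T$ have no common fixed point, since otherwise $\operatorname{Fix}(P_t)$ is the same for all $t\in(0,1)$.

- Theorem 3.3 characterizes the curves, and Theorem 3.5 characterizes those produced by proximal mappings.
- The second answer is yes for planar curves and for curves of finite length (Theorem 3.6).
- In $\mathbb R^d$, $d\ge3$, it is no, even for an almost Lipschitz path (Theorem 3.7). For a generic pair on a convex body, no real-valued convex function is strictly monotone on any piece of the path (Theorem 3.8).

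The positive results make no claim about the end points $t=0$ and $t=1$.

The contrast between dimensions two and three recalls the results of Rose [9] and Gale [10] on revealed preference. Gale's obstruction is a cycle, which cannot occur here. Ours is an unbounded growth of subgradients, closer to the convex preferences without concave utility studied by de Finetti, Fenchel and Kannai (see [11]). The exponential rescaling in Lemma 3.4 also comes from that theory.

## 2. Preliminaries

A mapping $I-A$ is nonexpansive exactly when

$$2\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2\tag{2.1}$$

for all $x,y$ in its domain. The *proximal* mappings are the mappings $I-\nabla f$, where $f:H\to\mathbb R$ is convex and $\nabla f$ is nonexpansive [12]. An operator $A$ is *angle bounded* [13] if, for some $\beta>0$ and all $x,y,z$,

$$\langle Ax-Ay,y-z\rangle\le\beta\langle Ax-Az,x-z\rangle.\tag{2.2}$$

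By cyclic monotonicity, gradients of convex functions satisfy (2.2) with $\beta=1$.

An *arc* $\Gamma$ is the image of a nondegenerate compact interval under a continuous injection. It carries the induced order $\prec$, and its parametrizations are understood to be order-preserving homeomorphisms.

**Definition 2.1.** An arc $\Gamma\subset H$ is

1. a *fixed point arc* if it has a parametrization $x:[a,b]\to\Gamma$, $0<a<b<1$, that satisfies (1.2) for some $C$ and some nonexpansive $S,T:C\to C$ without a common fixed point;
2. a *proximal arc* if, in addition, $S$ and $T$ can be chosen proximal;
3. a *Pareto arc* if there are continuous convex $f,g:H\to\mathbb R$ and a parametrization $x:[0,1]\to\Gamma$ such that $x_t$ is the unique minimizer of $(1-t)f+tg$ for every $t$.

In case 3, $\Gamma$ is the Pareto set of $(f,g)$. Comparing the minimality of $x_s$ and $x_t$ shows that $f$ is strictly increasing along $\Gamma$.

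**Lemma 2.2** (see [12]).

1. *(Kirszbraun–Valentine.) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*
2. *Let $\psi$ be proper, convex and lower semicontinuous, with conjugate $\psi^*$. The minimizers of $\psi^*-\langle u,\cdot\rangle$ form the set $\partial\psi(u)$. If $\psi$ has bounded domain, then $\psi^*$ is finite and Lipschitz. If $\psi-\frac12\|\cdot\|^2$ is convex, then $\psi^*$ is finite and has a nonexpansive gradient.*

We need two extension lemmas that create no unwanted solutions.

**Lemma 2.3.** *Let $\Gamma\subset H$ be compact, and let $u:\Gamma\to H$ be injective with*

$$\langle u(p)-u(q),p-q\rangle\ge\|u(p)-u(q)\|^2,\quad\forall p,q\in\Gamma.\tag{2.3}$$

*Then $u$ has an extension $A:H\to H$ that satisfies (2.1) and has $\langle Az-Ap,z-p\rangle>0$ whenever $p\in\Gamma$ and $z\ne p$.*

*Proof.* Lemma 2.2, applied to $I-2u$, gives an extension $A_0$ satisfying (2.3) on $H$. Fix $p\in\Gamma$ and $z\ne p$. We claim that some extension satisfying (2.1) has a value different from $u(p)$ at $z$.

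We may assume that $A_0z=u(p)$, so that $z\notin\Gamma$. Put $e=z-p$ and $d_q=u(p)-u(q)$ for $q\in\Gamma$. Since $\langle d_q,z-q\rangle\ge\|d_q\|^2$, we have

$$2\langle d_q+\varepsilon e,z-q\rangle-\|d_q+\varepsilon e\|^2\ge\|d_q\|^2+2\varepsilon\langle e,z-q-d_q\rangle-\varepsilon^2\|e\|^2.$$

For $q$ near $p$, the last inner product is at least $\|e\|^2/2$. For the other $q$, $\|d_q\|$ is bounded away from zero. So, for small $\varepsilon>0$, the right side is nonnegative on $\Gamma$. Assigning the value $u(p)+\varepsilon e$ to $z$ and using Lemma 2.2 proves the claim.

For each extension $A$, the set of pairs $(p,z)$ with $Az\ne u(p)$ is open. By separability, countably many extensions $A_1,A_2,\dots$ serve all pairs with $z\ne p$. Then $A=\sum_j2^{-j}A_j$ extends $u$ and satisfies (2.1), and

$$2\langle Az-Ap,z-p\rangle\ge\sum_j2^{-j}\|A_jz-u(p)\|^2>0.\qquad\square$$

The next construction is that of convex interpolation [14, 15]. A strict inequality adds uniqueness.

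**Lemma 2.4.** *Let $x_s,u_s\in H$ and $f_s\in\mathbb R$ depend continuously on $s$ in a compact interval. Let $\kappa\in\{0,1\}$, and suppose that*

$$f_t-f_s-\langle u_s,x_t-x_s\rangle>\frac\kappa2\|u_t-u_s\|^2,\quad\forall s\ne t.\tag{2.4}$$

*Then there is a continuous convex $F:H\to\mathbb R$ such that each $x_s$ is the unique minimizer of $F-\langle u_s,\cdot\rangle$. If $\kappa=1$, then $F$ can be chosen with nonexpansive gradient.*

*Proof.* Put $\psi_t(u)=\langle u,x_t\rangle-f_t+\frac\kappa2\|u-u_t\|^2$ and $\psi=\max_t\psi_t$. By (2.4), the maximum at $u_s$ is attained only for $t=s$. Hence, for $e\in H$, any maximizing index $t(\varepsilon)$ at $u_s+\varepsilon e$ tends to $s$ as $\varepsilon\downarrow0$, and

$$\psi(u_s+\varepsilon e)-\psi(u_s)\le\psi_{t(\varepsilon)}(u_s+\varepsilon e)-\psi_{t(\varepsilon)}(u_s)=\varepsilon\langle e,x_s\rangle+o(\varepsilon).$$

Thus $\partial\psi(u_s)=\{x_s\}$. If $\kappa=0$, redefine $\psi$ as $+\infty$ outside a closed ball whose interior contains every $u_s$. In both cases $F=\psi^*$ has the stated properties, by Lemma 2.2. $\square$

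## 3. Main Results

We begin with the geometric condition that describes fixed point arcs.

**Definition 3.1.** For a continuous $v:\Gamma\to H$ and $p\prec q$, put

$$h(p,q)=\langle v(p),q-p\rangle,\qquad k(p,q)=\langle v(q),q-p\rangle.$$

We call $v$ a *normal field* if $h$ and $k$ are positive and, for some $K>0$,

$$\|v(q)-v(p)\|\le Kh(p,q),\qquad|k(p,q)-h(p,q)|\le Kh(p,q)^2,\quad\forall p\prec q.\tag{3.1}$$

A normal field is *integrable* if, for some $K$,

$$|h(p,q)+h(q,r)-h(p,r)|\le Kh(p,r)^2,\quad\forall p\prec q\prec r.\tag{3.2}$$

Positivity says that the hyperplane through $p$ orthogonal to $v(p)$ strictly separates the earlier points of $\Gamma$ from the later ones. Up to second order, heights above these hyperplanes are symmetric by (3.1) and additive by (3.2).

We write $v_s=v(x_s)$. The constants in $O(\cdot)$ never depend on the points chosen on the arc.

**Lemma 3.2.** *An arc with a normal field has a parametrization $x$ such that, for some $M\ge1$ and all $s\ne t$,*

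$$\frac1M\le\frac{\langle v_s,x_t-x_s\rangle}{t-s}\le M,\tag{3.3}$$

$$\|v_t-v_s\|\le M|t-s|,\qquad|\langle v_t-v_s,x_t-x_s\rangle|\le M(t-s)^2,\tag{3.4}$$

*and the remainder $R(s,t)=t-s-\langle v_s,x_t-x_s\rangle$ satisfies*

$$|R(s,t)|\le M\left|\int_s^t\|x_t-x_r\|\,dr\right|.\tag{3.5}$$

*Proof.* Start from any parametrization on $[0,1]$, and write $h(s,t)$ for $h(x_s,x_t)$. Call $[s,t]$ short if its image has diameter at most $1/(4K)$. On a short interval put $\psi(r)=\langle v_r,x_r-x_s\rangle$. For $s\le r<r'\le t$,

$$|\psi(r')-\psi(r)-h(r,r')|=|\langle v_{r'}-v_r,x_{r'}-x_s\rangle|\le\tfrac14h(r,r').$$

Therefore $\|v_{r'}-v_r\|\le\frac43K(\psi(r')-\psi(r))$, and the variation of $v$ on $[s,t]$ is at most $\frac53Kh(s,t)$. In particular, $v$ has bounded variation on $[0,1]$.

The continuous function $\varphi(t)=\langle v_t,x_t\rangle-\int_0^t\langle x_r,dv_r\rangle$ satisfies

$$\varphi(t)-\varphi(s)-\langle v_s,x_t-x_s\rangle=\int_s^t\langle x_t-x_r,dv_r\rangle.\tag{3.6}$$

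On a short interval the right side has modulus at most $h(s,t)/2$. So $\varphi$ is strictly increasing, and we take it as the new parameter.

For nearby $s,t$, (3.3) follows from this estimate and from $|k-h|\le Kh^2$. For the other pairs it follows from positivity and compactness. Now (3.1) gives (3.4), after $M$ is enlarged, and (3.6) gives (3.5). $\square$

We call this the *natural parametrization*.

**Theorem 3.3.** *An arc is a fixed point arc if and only if it has a normal field. In that case $S$ and $T$ can be chosen on all of $H$, with $\operatorname{Fix}(P_t)$ a singleton for every $t\in[a,b]$.*

*Proof.* Let $x:[a,b]\to\Gamma$ satisfy (1.2), and put $v_t=Sx_t-Tx_t$. Then

$$(I-T)x_t=tv_t,\qquad(I-S)x_t=-(1-t)v_t.\tag{3.7}$$

Since there is no common fixed point, $\mu=\min_t\|v_t\|$ is positive. For $s<t$ write $\delta=t-s$, $h=h(x_s,x_t)$ and $k=k(x_s,x_t)$. By (2.1),

$$\begin{aligned}2(tk-sh)&\ge\|tv_t-sv_s\|^2,\\2\big((1-s)h-(1-t)k\big)&\ge\|(1-t)v_t-(1-s)v_s\|^2.\end{aligned}\tag{3.8}$$

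Adding these with weights $1-t,\,t$, and then with weights $1-s,\,s$, we obtain

$$\begin{aligned}2\delta h&\ge t(1-t)\|v_t-v_s\|^2+\delta^2\|v_s\|^2,\\2\delta k&\ge s(1-s)\|v_t-v_s\|^2+\delta^2\|v_t\|^2.\end{aligned}$$

Hence $h,k>0$, and

$$\delta\le2h/\mu^2,\qquad\|v_t-v_s\|=O(h).\tag{3.9}$$

Also, (3.8) gives $-\delta h/t\le k-h\le\delta h/(1-t)$, so that $k-h=O(h^2)$. Thus $v$ is a normal field.

Conversely, take any parametrization satisfying (3.3) and (3.4); Lemma 3.2 provides one. Put $\lambda=2M^2$ and

$$u_s=ce^{\lambda s}v_s,\qquad\bar u_s=-ce^{-\lambda s}v_s,$$

where $c>0$. For $s<t$, in the notation above,

$$\begin{aligned}\langle u_t-u_s,x_t-x_s\rangle&=c(e^{\lambda t}-e^{\lambda s})k+ce^{\lambda s}(k-h)\ge cMe^{\lambda s}\delta^2,\\\langle\bar u_t-\bar u_s,x_t-x_s\rangle&=c(e^{-\lambda s}-e^{-\lambda t})h-ce^{-\lambda t}(k-h)\ge cMe^{-\lambda t}\delta^2.\end{aligned}$$

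So $u$ and $\bar u$ are injective. Their Lipschitz constants in $s$ are proportional to $c$, and hence both satisfy (2.3) when $c$ is small.

Let $A,B$ be their extensions from Lemma 2.3, and put $T=I-A$ and $S=I-B$. For

$$\theta(s)=\frac1{1+e^{-2\lambda s}},\tag{3.10}$$

the point $x_s$ is a zero of $(1-\theta(s))A+\theta(s)B$. The strict inequality in Lemma 2.3 shows that it is the only one. Thus $\operatorname{Fix}(P_{\theta(s)})=\{x_s\}$. These singletons are distinct, so $S$ and $T$ have no common fixed point. $\square$

To produce convex functions, we need a better bound on $R$.

**Lemma 3.4.** *In the natural parametrization, suppose that*

$$|R(s,t)|\le\int_s^t\big(m(r)-m(s)\big)\,dr,\quad\forall s,t,\tag{3.11}$$

*where the integral is oriented, $m$ is continuous and $m(s)-s$ is nondecreasing. Then $\Gamma$ is a Pareto arc. If $m$ is Lipschitz, then $\Gamma$ is also a proximal arc, and $f,g$ can be chosen with Lipschitz gradients.*

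*Proof.* For $\lambda\ge4$, put $u_s=e^{\lambda m(s)}v_s$, and let $f_s$ be a primitive of $e^{\lambda m(s)}$. Denote the left side of (2.4) by $E(s,t)$. Then

$$e^{-\lambda m(s)}E(s,t)=\int_s^t\big(e^{\lambda(m(r)-m(s))}-1\big)\,dr+R(s,t).$$

For $z\ge-1/4$, the number $e^{\lambda z}-1$ has the sign of $z$ and modulus at least $2|z|$. So, if $m(t)-m(s)\ge-1/4$, then (3.11) gives

$$e^{-\lambda m(s)}E(s,t)\ge\int_s^t\big(m(r)-m(s)\big)\,dr\ge\tfrac12(t-s)^2.$$

In the remaining case $s-t\ge\delta_0$, where $\delta_0>0$ depends only on $m$. By (3.3),

$$e^{-\lambda m(s)}E(s,t)=\langle v_s,x_s-x_t\rangle-\int_t^se^{-\lambda(m(s)-m(r))}\,dr\ge\frac{\delta_0}M-\frac1\lambda.$$

Fix $\lambda>M/\delta_0$. Then $E(s,t)\ge c_0(t-s)^2$ for some $c_0>0$, so (2.4) holds with $\kappa=0$. If $m$ is Lipschitz, so is $u$, and (2.4) holds with $\kappa=1$ after $f_s$ and $u_s$ are multiplied by a small $c>0$.

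The reversed data $x_{-s}$, $-v_{-s}$, $-m(-s)$ satisfy the same hypotheses. Lemma 2.4 therefore gives convex functions $F,G$ such that $x_s$ is the unique minimizer of both

$$F-ce^{\lambda m(s)}\langle v_s,\cdot\rangle\quad\text{and}\quad G+ce^{-\lambda m(s)}\langle v_s,\cdot\rangle.$$

Hence $x_s$ is the unique minimizer of $(1-\theta)F+\theta G$ for $\theta=(1+e^{-2\lambda m(s)})^{-1}$. This weight increases strictly through an interval $[a,b]\subset(0,1)$. The functions $f=(1-a)F+aG$ and $g=(1-b)F+bG$ show that $\Gamma$ is a Pareto arc. When $\kappa=1$, the mappings $T=I-\nabla F$ and $S=I-\nabla G$ show that it is a proximal arc. $\square$

**Theorem 3.5.** *For an arc $\Gamma$, the following are equivalent:*

(i) *$\Gamma$ is a proximal arc;*

(ii) *$\Gamma$ is a fixed point arc of a pair for which $I-T$ or $I-S$ is angle bounded;*

(iii) *$\Gamma$ has an integrable normal field.*

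*Such an arc is a Pareto arc of two functions with Lipschitz gradients.*

*Proof.* Consider any normal field in its natural parametrization. For $s<r<t$, put $\delta=t-s$ and

$$X=\langle v_r-v_s,x_t-x_r\rangle,\qquad Y=\langle v_t-v_r,x_r-x_s\rangle.$$

The left side of (3.2) equals $|X|$, so integrability means that $X=O(\delta^2)$. Expanding $\langle v_t-v_s,x_t-x_s\rangle$ and using (3.4), we get

$$X+Y=O(\delta^2).\tag{3.12}$$

Moreover, (3.3) gives

$$\langle v_{r_1},x_{r_2}-x_{r_3}\rangle=O(\delta),\quad\forall r_1,r_2,r_3\in[s,t].\tag{3.13}$$

Clearly (i) implies (ii). Assume (ii), say with $A=I-T$ angle bounded, and use the field $v=S-T$. By (3.7) and (3.9), $Ax_s=\theta(s)v_s$, where $\theta$ is Lipschitz with values in $[a,b]$. By (3.13), for parameters in $[s,t]$,

$$\langle Ax_{r_1}-Ax_{r_2},x_{r_3}-x_{r_4}\rangle=\theta(s)\langle v_{r_1}-v_{r_2},x_{r_3}-x_{r_4}\rangle+O(\delta^2).$$

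Apply (2.2) to $(x_s,x_r,x_t)$ and to $(x_t,x_r,x_s)$. With (3.4), this bounds $X$ and $Y$ from above by a multiple of $\delta^2$. Then (3.12) gives $X=O(\delta^2)$. For $A=I-S$, the factor is $\theta-1<0$; we obtain lower bounds and the same conclusion. This proves (iii).

Finally, assume (iii). We use the subdivision argument of Young [16]. Since

$$R(s,t)-R(s,r)-R(r,t)=X,$$

bisecting $n$ times gives, for a constant $K'$,

$$|R(s,t)|\le K'\delta^2\sum_{i=0}^{n-1}2^{-i}+\sum_{l=1}^{2^n}|R(s_{l-1},s_l)|,\qquad s_l=s+l2^{-n}\delta.$$

The last sum tends to zero by (3.5) and uniform continuity. Thus $R(s,t)=O(\delta^2)$. The identity

$$R(s,t)+R(t,s)=\langle v_t-v_s,x_t-x_s\rangle\tag{3.14}$$

gives the same bound for $R(t,s)$. Hence (3.11) holds with $m(s)=Ns$ for large $N$, and Lemma 3.4 yields (i) and the last assertion. $\square$

**Theorem 3.6.** *Let $\Gamma\subset H$ be a fixed point arc.*

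(i) *If $\Gamma$ lies in a two-dimensional affine subspace, then it is a proximal arc and a Pareto arc.*

(ii) *If $\Gamma$ has finite length, then it is a Pareto arc.*

*Proof.* (i) Project a normal field orthogonally onto the direction space of the plane. This preserves $h$, $k$ and (3.1). We use the projected field, whose norm is bounded away from zero, and the notation of the preceding proof.

Let $e$ be a unit vector parallel to the plane and orthogonal to $v_s$. Let $a_1,a_2,b_1,b_2$ be the components along $e$ of

$$v_r-v_s,\qquad v_t-v_r,\qquad x_r-x_s,\qquad x_t-x_r.$$

The components of these four vectors along $v_s$ are $O(\delta)$, by (3.4) and (3.13). Therefore (3.4) and (3.12) give

$$a_1b_1=O(\delta^2),\qquad a_2b_2=O(\delta^2),\qquad a_1b_2+a_2b_1=O(\delta^2).$$

It follows that

$$(a_1b_2)^2+(a_2b_1)^2=(a_1b_2+a_2b_1)^2-2(a_1b_1)(a_2b_2)=O(\delta^4).$$

So $X=a_1b_2+O(\delta^2)=O(\delta^2)$, and Theorem 3.5 applies.

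(ii) In a natural parametrization, let $L(s)$ be the length of the arc up to $x_s$. By (3.14), (3.4) and (3.5) applied to $R(t,s)$,

$$|R(s,t)|\le M(t-s)^2+M\left|\int_s^t\|x_s-x_r\|\,dr\right|.$$

Thus (3.11) holds with $m(s)=M(2s+L(s))$, and Lemma 3.4 applies. $\square$

In dimension three, the numbers $a_i,b_i$ become vectors in a plane, where a rotation can produce a large $X$ with $X+Y=0$. The next construction exploits this.

**Theorem 3.7.** *Let $d\ge3$. There are nonexpansive $S,T:\mathbb R^d\to\mathbb R^d$ and $a\in(0,\frac12)$ with the following properties.*

(i) *For $a\le t\le\frac12$, $\operatorname{Fix}(P_t)$ is a singleton $\{z_t\}$. The path $t\mapsto z_t$ is injective and Hölder continuous of every order below one.*

(ii) *If $f:\mathbb R^d\to\mathbb R$ is convex and $f(z_t)$ is nondecreasing on $[a',\frac12]$ for some $a'\in[a,\frac12)$, then $z_{1/2}$ minimizes $f$ on $\mathbb R^d$.*

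*In particular, this fixed point arc is not a Pareto arc.*

*Proof.* **Step 1: the curve.** Write $\mathbb R^d=\mathbb R^{d-1}\times\mathbb R$. Let $J$ be the skew operator on $\mathbb R^{d-1}$ with $Je_1=e_2$, $Je_2=-e_1$ and $Je_i=0$ for $i>2$.

Let $\pi:\mathbb R\to\mathbb R^{d-1}$ be the continuous function that equals $0$ outside $(1,13)$, equals $e_1$ on $[3,6]$, equals $e_2$ on $[8,11]$, and is affine on the three remaining intervals.

Let $\zeta$ be a periodic Lipschitz curve in the closed unit ball of $\mathbb R^{d-1}$ that visits all the vectors $\pm e_i$. Put

$$\chi(r)=r\log(1/r)\,\zeta(\log r)\quad(0<r<1),\qquad\omega(r)=\sum_{i=0}^3\chi(5i-r),$$

with $\chi=0$ outside $(0,1)$. Both $\pi$ and $\omega$ have norm at most $1$. The function $\pi$ is $1$-Lipschitz, and $\omega$ is Hölder continuous of every order below one.

For $j\ge4$ put

$$\rho_j=\frac1j,\qquad\eta_j=\frac1{j\log^4j},\qquad\ell_j=\sqrt{\rho_j\eta_j},\qquad\sigma_j=-20\sum_{i\ge j}\ell_i.\tag{3.15}$$

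The series converges. The intervals $I_j=[\sigma_j-2\eta_j,\sigma_j+16\eta_j]$ accumulate at $0$, and the gap between $I_j$ and $I_{j+1}$ is at least $\ell_j$.

On $I_j$, with $r=(s-\sigma_j)/\eta_j$, define

$$w_s=\eta_jJ\pi(r),\qquad y_s^0=\rho_j\pi(r),\qquad y_s^1=\eta_j\omega(r).$$

Let all three vanish elsewhere, and put $y=y^0+y^1$. Then $w$ is $1$-Lipschitz and $\|y\|\le\frac12$. For each $\nu\in(0,1)$ the numbers $\rho_j\eta_j^{-\nu}$ are bounded, so $y$ is Hölder continuous of order $\nu$. For $\sigma_4\le s\le0$, set

$$x_s=\big(y_s,\ s-\langle w_s,y_s\rangle\big),\qquad v_s=(w_s,1).$$

**Step 2: the mappings.** A direct calculation gives

$$D(s,t):=\langle v_s,x_t-x_s\rangle=t-s-\langle w_t-w_s,y_t\rangle.\tag{3.16}$$

Hence $\frac12\le D(s,t)/(t-s)\le\frac32$, and $x$ is injective. It remains to estimate

$$\langle v_t-v_s,x_t-x_s\rangle=\langle w_t-w_s,y_t^0-y_s^0\rangle+\langle w_t-w_s,y_t^1-y_s^1\rangle.$$

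Since $J$ is skew, the first term vanishes unless $s$ and $t$ lie in different intervals $I_i,I_j$, say with $i<j$. In that case its modulus is at most $4\eta_i\rho_i=4\ell_i^2\le4(t-s)^2$.

If $s\in I_j$ and $y_s^1\ne0$, then $w$ is constant on $[s-\eta_j,s+\eta_j]$. So $w_t\ne w_s$ implies that both $\|y_s^1\|$ and $\|y_t^1\|$ are at most $|t-s|$. The second term therefore has modulus at most $2(t-s)^2$.

Thus (3.3) and (3.4) hold with $M=6$. The proof of Theorem 3.3 gives $S,T$ with $z_{\theta(s)}=x_s$. The function $\theta$ in (3.10) is bi-Lipschitz on $[\sigma_4,0]$ and has $\theta(0)=\frac12$. This proves (i).

**Step 3: the directions of the subgradients.** Let $f$ be as in (ii), and let $j$ be large. Put $\tau_i=\sigma_j+5i\eta_j$ for $i=0,1,2,3$. At each of these times $\tau$, choose a subgradient $(\xi,\alpha)\in\partial f(x_\tau)$. For $0<r<1$,

$$x_{\tau-\eta_jr}-x_\tau=\eta_j\big(\chi(r),\,-r-\langle w_\tau,\chi(r)\rangle\big).$$

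Since $f(x_{\tau-\eta_jr})\le f(x_\tau)$, we obtain

$$\log(1/r)\,\langle\xi-\alpha w_\tau,\zeta(\log r)\rangle\le\alpha.$$

Let $r\to0$ along sequences on which $\zeta(\log r)$ is a fixed coordinate vector or its negative. This gives $\xi=\alpha w_\tau$, and then $\alpha\ge0$. So the chosen subgradient is $\alpha(\tau)v_\tau$ with $\alpha(\tau)\ge0$.

**Step 4: the growth of the subgradients.** At $\tau_0,\dots,\tau_3$, the values of $y$ are $0,\rho_je_1,\rho_je_2,0$, and those of $w$ are $0,\eta_je_2,-\eta_je_1,0$. Both vanish at $\sigma_{j+1}$. By (3.16), $D$ is antisymmetric on these five times, and

$$D(\tau_0,\tau_1)=D(\tau_2,\tau_3)=5\eta_j,\qquad D(\tau_1,\tau_2)=(5+\rho_j)\eta_j,\qquad D(\tau_0,\tau_3)=15\eta_j.$$

For any two of these times $s<t$, the subgradient inequalities read

$$\alpha(s)D(s,t)\le f(x_t)-f(x_s)\le\alpha(t)D(s,t).$$

In particular, $\alpha$ is nondecreasing on them. Adding the lower bounds for the three steps from $\tau_0$ to $\tau_3$, we get

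$$(15+\rho_j)\eta_j\,\alpha(\tau_0)\le f(x_{\tau_3})-f(x_{\tau_0})\le15\eta_j\,\alpha(\tau_3).$$

Consequently,

$$\alpha(\sigma_{j+1})\ge\alpha(\tau_3)\ge\Big(1+\frac{\rho_j}{15}\Big)\alpha(\sigma_j).\tag{3.17}$$

The subgradients of $f$ are bounded on the arc, whereas $\sum_j\rho_j=\infty$. Hence $\alpha(\sigma_j)=0$ for all large $j$. These points $x_{\sigma_j}$ minimize $f$, and so does their limit $z_{1/2}$. $\square$

This behavior is typical in the sense of Baire category. For the category method in fixed point theory, see [17].

**Theorem 3.8.** *Let $C\subset\mathbb R^d$, $d\ge3$, be compact and convex with nonempty interior. Let $\mathcal N$ be the complete space of pairs of nonexpansive self-mappings of $C$, with the uniform metric. Every pair in a residual subset of $\mathcal N$ has the following properties.*

(i) *Each $P_t$, $0\le t\le1$, has a unique fixed point $x_t$, and $t\mapsto x_t$ is continuous and injective.*

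(ii) *If $f:\mathbb R^d\to\mathbb R$ is convex and $t\mapsto f(x_t)$ is monotone on an interval, then it is constant there.*

*In particular, no subarc of the path is a Pareto arc.*

*Proof.* Let $\mathcal D$ be the set of pairs of contractions that map $C$ into its interior and have different fixed points. It is dense: average each mapping with a constant in the interior of $C$, and change one constant if the fixed points coincide.

For each $n$, consider the pairs that have no common fixed point and satisfy $\operatorname{diam}\operatorname{Fix}(P_t)<1/n$ for all $t\in[0,1]$. They form an open set, by compactness, and this set contains $\mathcal D$. The intersection of these sets is residual, and its members satisfy (i).

For a nondegenerate rational interval $I\subset(0,1)$ and $n\ge1$, let $\mathcal E_{I,n}$ consist of the pairs that admit points $x_t\in\operatorname{Fix}(P_t)$, $t\in I$, and an $n$-Lipschitz convex $f:\mathbb R^d\to\mathbb R$ such that

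$$\min_Cf=0,\qquad f(x_t)\ge1\ \text{ on }I,\qquad f(x_t)\text{ is nondecreasing on }I.$$

Every convex function on $\mathbb R^d$ agrees on $C$ with a Lipschitz convex function. So, after $f$ is normalized, a pair satisfying (i) but not (ii) lies in some $\mathcal E_{I,n}$, possibly with $S$ and $T$ interchanged. It suffices to show that $\mathcal E_{I,n}$ is nowhere dense.

Take $(S,T)\in\mathcal D$, with common contraction constant $\gamma<1$. Fix $t_0$ in the interior of $I$, and let $p$ be the fixed point of $P_{t_0}$. The points $p,Sp,Tp$ are interior to $C$, and $Sp\ne Tp$.

Let $(S_0,T_0)$ be the pair of Theorem 3.7. After conjugation by a similarity, we may assume that

$$z_{1/2}=p,\qquad(I-T_0)p=-(I-S_0)p=Sp-Tp.$$

Put $T_1=I-t_0(I-T_0)$ and $S_1=I-(1-t_0)(I-S_0)$. These mappings are nonexpansive, with $T_1p=Tp$ and $S_1p=Sp$. Their path is that of $(S_0,T_0)$, under an increasing change of parameter that places $p$ at $t_0$.

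Put $N=2/(1-\gamma)$, and let $r>0$ be small. For $x,y\in C$ with $\|x-p\|\le r$ and $\|y-p\|\ge Nr$,

$$\|T_1x-Ty\|\le r+\gamma\|y-p\|\le\|y-p\|-r\le\|x-y\|.$$

Lemma 2.2, followed by projection onto $C$, gives a nonexpansive $T':C\to C$ that equals $T_1$ for $\|x-p\|\le r$ and equals $T$ for $\|x-p\|\ge Nr$. Its distance from $T$ is at most $2Nr$. Define $S'$ in the same way.

For $t$ in some interval $[t_1,t_0]\subset I$ with $t_1<t_0$, the unique fixed point of $tS_1+(1-t)T_1$ is an isolated fixed point of $tS'+(1-t)T'$. Since fixed point sets are convex, it is the only one.

Suppose that a sequence in $\mathcal E_{I,n}$ converges to $(S',T')$. A subsequence of the associated functions converges locally uniformly to a convex function $f$ with $\min_Cf=0$. For each $t\in[t_1,t_0]$, the associated fixed points converge to the unique fixed point just described. Thus $f$ is nondecreasing along a terminal piece of the arc of Theorem 3.7, and $f(p)\ge1$. This contradicts Theorem 3.7(ii).

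So $(S',T')$ lies outside the closure of $\mathcal E_{I,n}$. Letting $r\to0$ completes the proof. $\square$

**Remark 3.9.** In Theorem 3.6(ii), "Pareto" cannot be replaced by "proximal". Take $\rho_j=2^{-j}$ and $\eta_j=8^{-j}$ in (3.15). Since $\pi$ and $\omega$ have finite length, so does the resulting fixed point arc. If a differentiable convex $f$ is strictly increasing along it, then $\alpha(\sigma_j)$ is bounded away from zero for large $j$. By (3.17), $\nabla f$ changes by at least a fixed multiple of $\rho_j$ between $x_{\tau_0}$ and $x_{\tau_3}$, which are $15\eta_j$ apart. So $\nabla f$ is not Lipschitz, and the arc is not proximal by Theorem 3.5.

**Remark 3.10.** Replacing $S$ by $(1-\xi_1)I+\xi_1S$, with $0<\xi_1<1$, only reparametrizes the path. This is the $W$-mapping generated by $S,I,I,\dots$. Hence requiring $S$ to be a $W$-mapping, as in [2], does not change the class of fixed point arcs.

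We finish with three consequences that do not mention normal fields.

**Corollary 3.11.**

(i) *An arc along which a continuous linear functional is strictly increasing is a proximal arc. This includes the graph of every continuous function $[0,1]\to\mathbb R^{d-1}$.*

(ii) *A polygonal arc is a fixed point arc if and only if each of its points lies on a closed hyperplane that strictly separates the earlier points from the later ones. It is then a proximal arc.*

(iii) *Every fixed point arc in $\mathbb R^d$, $d\ge2$, has Lebesgue measure zero.*

*Proof.* (i) The constant field representing the functional is an integrable normal field.

(ii) Necessity follows from Theorem 3.3. Conversely, parametrize by arc length, and let $e$ be a normal of a separating hyperplane at $x_{s_0}$, oriented towards the later points. The function $\langle e,x_t\rangle$ has positive slope on the edges containing $x_{s_0}$. Elsewhere it stays away from its value at $s_0$, on the correct side. So $\langle e,x_t-x_s\rangle/(t-s)$ has a positive lower bound for $s$ near $s_0$ and all $t\ne s$. A Lipschitz partition of unity now gives a Lipschitz field satisfying (3.3). Since $x$ is also Lipschitz, (3.1) and (3.2) follow.

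(iii) Divide the natural parameter interval into $n$ equal parts. By (3.3), the image of each part lies in a slab of width $O(1/n)$, and its diameter tends to zero uniformly as $n\to\infty$. Each image therefore has measure $o(1/n)$, uniformly, and the total tends to zero. $\square$
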